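# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE LATENT CAUSAL FOREST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Latent Causal Forest estimates conditional average treatment effects when a binary treatment is seen only through a surrogate and a proxy. Its central limit theorem was derived from the asymptotic theory of generalized random forests. We give a short proof that quotes no result about forests and needs neither the Hájek projection nor the Hoeffding decomposition. One application of Jensen's inequality replaces the forest weights by a deterministic kernel, even when the scores are cross-fitted. What remains is a sum of independent variables. We obtain the stated range of subsample sizes, and a somewhat larger one, at every test point if the covariate density is continuous, and at almost every test point in general. At the remaining points we prove the theorem with a density-dependent range, and we show by example that the original range can fail there.

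## 1 INTRODUCTION

A confidence interval for a conditional average treatment effect (CATE) requires the limiting distribution of its estimator. For a hidden binary treatment, Anonymous (n.d.), which we call the LTCF paper, proposes the Latent Causal Forest (LTCF). Its main result, Theorem 3.8, states that this estimator is asymptotically normal and centered at the true effect.

The existing proof has three layers. A term-by-term expansion compares the estimator with an oracle, a lemma of Athey et al. (2019) compares the oracle with a regression forest, and the theorem of Wager & Athey (2018) gives normality of that forest. Most of the work is in the last layer. It bounds the variance of the Hájek projection for potential nearest neighbor weights, transfers this bound to honest trees and then to double-sample trees, and controls the higher-order terms of a Hoeffding decomposition.

In this paper we work with the weights directly. For trees grown on $s$ of $n$ observations, we show that replacing each weight by its conditional mean given the observation's own covariate costs $O_p(s/n)$. The argument takes a few lines and applies to the estimated scores themselves, so no oracle forest is needed. A second lemma bounds the bias and shows that the standard deviation is $\sqrt{s/n}$ up to logarithms. Apart from elementary inequalities, the proof uses only Bernstein's inequality and Lyapunov's central limit theorem.

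The original statement needs one correction. It is asserted at every test point for any covariate density bounded away from zero and infinity, and in that generality it is false (Proposition 3.4). The exceptional points form a null set, which is empty for continuous densities. Theorem 3.3 proves the full statement off this set and a corrected statement on it.

### 1.1 RELATED WORK

**Limit theory for forests.** Mentch & Hooker (2016), Wager & Athey (2018) and Peng et al. (2022) analyze forests as U-statistics, by projection. The closest antecedent of our Lemma 3.1 is Ritzwoller & Syrgkanis (2026). They obtain a remainder of order $s/n$, up to logarithms, by decoupling each Hoeffding component with a random partition and Jensen's inequality. Averaging over disjoint blocks goes back to Hoeffding (1963). Our observation is that, under honesty, a single unbalanced partition handles the whole remainder, with no decomposition. For the kernel view of forests, see Scornet (2016).

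**Geometry of leaves.** Lemma 3.2 streamlines known ideas. Counting splits along each coordinate comes from Meinshausen (2006) and Wager & Athey (2018), and concentration over all cells from Wager & Walther (2015). The region used in our variance bound is that of the potential nearest neighbors of Lin & Jeon (2006). Young & Bühlmann (2025) also enlarge the subsampling range, assuming that each coordinate receives a fixed share of the splits almost surely.

**Estimated scores.** The hidden-treatment score and its multiple robustness are due to Zhou & Tchetgen Tchetgen (2024). Forests with orthogonal scores are studied by Oprescu et al. (2019), Chen et al. (2024) and Qiu et al. (2026). Once our kernel is in place, we use the usual cross-fitting argument (Chernozhukov et al., 2018; Kennedy, 2023).

## 2 PROBLEM STATEMENT

### 2.1 SETUP

We observe independent copies $O_1,\dots,O_n$ of $O=(X,Y,A,Z)$. Here $X\in[0,1]^p$ has law $\mu$, $Y$ is the outcome, $A$ is a binary surrogate and $Z$ is a proxy. The treatment $A^*\in\{0,1\}$ is hidden. The target is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ at a fixed point $x$.

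Let $e_a(u)=\Pr(A^*=a\mid X=u)$. Let $m_a(u)$, $g_a(u)$, $h_a(u)$ be the means of $Y$, $A$, $Z$ given $A^*=a$ and $X=u$, and let $\eta$ collect these eight functions. The score is $\Gamma(O;\eta)=\Gamma^{(1)}-\Gamma^{(0)}$, where, with all functions evaluated at $X$,

$$\Gamma^{(a)}(O;\eta)=m_a+\frac{A-g_{1-a}}{g_a-g_{1-a}}\cdot\frac{Z-h_{1-a}}{h_a-h_{1-a}}\cdot\frac{Y-m_a}{e_a}.\tag{1}$$

Put $v(u)=\operatorname{Var}(\Gamma(O;\eta)\mid X=u)$ and $M=(1+|Y|)(1+|Z|)$.

**Assumption 2.1 (Hidden treatment)** $Y=Y(A^*)$ and $\{Y(0),Y(1)\}\perp A^*\mid X$. Given $(A^*,X)$, the variables $Y,A,Z$ are mutually independent. At every covariate value, $0<e_1<1$, $g_1\ne g_0$ and $h_1\ne h_0$.

**Assumption 2.2 (Regularity)** The density $f$ of $X$ is bounded away from zero and infinity, and $\eta$ is Lipschitz. For some $\delta>0$, $\mathbb E[M^{2+\delta}\mid X]$ is bounded. Near $x$, the function $v$ is bounded away from zero.

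It follows that $\tau=m_1-m_0$ is Lipschitz and, by compactness, that the denominators in (1) are bounded away from zero.

### 2.2 THE ESTIMATOR

**Assumption 2.3 (Forest)** Each tree is a function of an independent seed and of a subsample of size $s$, drawn uniformly without replacement and divided at random into a splitting half and an estimation half. Splits are axis-parallel. For constants $\omega\in(0,1/2]$, $\pi>0$ and $k$:

- (i) The splits do not use the responses $(Y,A,Z)$ of the estimation half. The leaf $L$ containing $x$ holds at least one estimation point, and these points share the tree's unit weight equally.
- (ii) Each child receives at least a fraction $\omega$ of its parent's points, and $L$ holds at most $k$ points. Points may be counted in either half or in the whole subsample, the choice being fixed.
- (iii) Each split on the path to $x$ uses any given coordinate with probability at least $\pi$, conditionally on the coordinates used above it.

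Let $\alpha_i$ be the weight of observation $i$, averaged over $B$ independently drawn trees. The case $B=\infty$, in which Wager & Athey (2018) work, means the expectation given the data.

Divide the indices into a fixed number of deterministic folds. For each fold $F$, fit $\hat\eta_F$ on the observations $O_{F^c}$ outside it. The LTCF moment equation is linear, and its solution is

$$\hat\tau(x)=\sum_{i=1}^n\alpha_i\hat\Gamma_i,\qquad \hat\Gamma_i=\Gamma(O_i;\hat\eta_F)\quad\text{for }i\in F.\tag{2}$$

Let $\Delta_e$ be the maximum of $\|\hat e_a-e_a\|_\infty$ over $a$ and the folds. Define $\Delta_m,\Delta_g,\Delta_h$ likewise.

**Assumption 2.4 (Consistent nuisance fits)** For bounded sequences $e_n,m_n,g_n,h_n$, we have $\mathbb E\Delta_e^2=o(e_n^2)$, $\mathbb E\Delta_m^2=o(m_n^2)$, $\mathbb E\Delta_g^2=o(g_n^2)$ and $\mathbb E\Delta_h^2=o(h_n^2)$.

Write $r_n=\max(m_ng_n,\,m_nh_n,\,m_ne_n,\,g_nh_n)$.

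These are the hypotheses of the LTCF paper with its implicit conditions written out. Overlap and relevance are taken in the form that makes (1) defined at every covariate value. The moment bound, the nondegenerate variance, the bounded leaf size and the definition of an honest tree come from the theorem of Wager & Athey (2018) that the paper invokes. Its surrogate condition and the relevance of $Y$ serve to identify $\eta$, and are not needed once Assumption 2.4 is granted.

## 3 THEORETICAL ANALYSIS

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

### 3.1 THE FOREST AS A KERNEL SMOOTHER

Take $B=\infty$. Consider the weight of $i$ in a tree grown on $\{i\}\cup T$, averaged over the seed and the division into halves. By honesty it does not depend on the responses of $i$. It therefore has the form $w(X_i;O_T)\in[0,1]$, and

$$\alpha_i=\frac sn\binom{n-1}{s-1}^{-1}\sum_{T\not\ni i,\ |T|=s-1}w(X_i;O_T).\tag{3}$$

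Define the deterministic kernel $\kappa(u)=s\,\mathbb E\,w(u;O_T)$, so that $0\le\kappa\le s$. Let $X^\dagger$ be a uniformly chosen estimation point in the leaf $L$ of one tree. By exchangeability, for every bounded $\phi$,

$$\mathbb E\sum_i\alpha_i\phi(X_i)=\mathbb E[\kappa(X)\phi(X)]=\mathbb E\,\phi(X^\dagger).\tag{4}$$

In particular $\mathbb E\kappa(X)=1$.

**Lemma 3.1 (Kernel approximation)** *Let $n\ge2s$ and fix a set $F$ of indices. For $i\in F$, let $\zeta_i$ be a function of $(O_i,O_{F^c})$ that has mean zero and variance at most a constant $V$ given $(X_i,O_{F^c})$. Then*

$$\mathbb E\Big[\sum_{i\in F}\Big(\alpha_i-\frac{\kappa(X_i)}n\Big)\zeta_i\Big]^2\le 8V\Big(\frac sn\Big)^2.$$

Appendix A contains the proof.

Call $x$ *regular* if $\mu(R)/\operatorname{vol}(R)$ has a limit as $\operatorname{diam}R\to0$, over nondegenerate axis-parallel boxes with $x\in R\subset[0,1]^p$. Every continuity point of $f$ is regular. So is almost every point, by the strong differentiation theorem: for bounded measurable $f$ and almost every $x$, the averages of $f$ over such boxes tend to $f(x)$ (Jessen et al., 1935).

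Set $\rho=\inf f/\sup f$. Let $\omega_x=\omega$ if $x$ is regular and $\omega_x=\rho\omega$ otherwise, and define

$$\lambda_x=\frac{\pi\omega_x}{\log(1/\omega)},\qquad\beta_x=\frac1{1+2\lambda_x}.$$

**Lemma 3.2 (Localization)** *Under Assumptions 2.2 and 2.3, as $s\to\infty$,*

$$\text{(a)}\quad \frac{cs}{\log^ps}\le\mathbb E\kappa(X)^2\le s,\qquad\qquad\text{(b)}\quad\mathbb E\operatorname{diam}L\le s^{-\lambda_x+o(1)}.$$

Appendix B contains the proof.

### 3.2 ASYMPTOTIC NORMALITY

**Theorem 3.3** *Let Assumptions 2.1–2.4 hold, and let $s=\lfloor n^\beta\rfloor$ with $\beta_x<\beta<1$. For large $n$, the quantity $\sigma_n^2=\mathbb E[\kappa(X)^2v(X)]/n$ satisfies*

$$\frac{c}{\log^p(n/s)}\cdot\frac sn\le\sigma_n^2\le C\,\frac sn.\tag{5}$$

*If $r_n=O(\sigma_n)$, and either $B=\infty$ or $B\sigma_n^2\to\infty$, then*

$$[\hat\tau(x)-\tau(x)]/\sigma_n\ \Rightarrow\ N(0,1).$$

Appendix C contains the proof.

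The bounds (5) are the LTCF paper's claim that $\sigma_n^2=\operatorname{polylog}(n/s)^{-1}s/n$, and $r_n=O(\sigma_n)$ is its condition that an $o_p(r_n)$ term be negligible on this scale. That paper requires $\beta$ to exceed

$$\beta_{\min}=\Big(1+\frac{\pi\log(1/(1-\omega))}{\log(1/\omega)}\Big)^{-1}.$$

Since $\log(1/(1-\omega))<\omega/(1-\omega)\le2\omega$, we have $\beta_x<\beta_{\min}$ at every regular point. At such points Theorem 3.3 therefore contains the original theorem.

The threshold $\beta_{\min}$ comes from Theorem 1 of Wager & Athey (2018), which is stated for uniform covariates. At points that are not regular, the threshold must be allowed to depend on the density.

**Proposition 3.4** *Let $p=2$ and $x=0$, and fix $\omega$, $k$ and any $\beta\in(0,1)$. There is a law of the data, satisfying all assumptions above and those of the LTCF paper, with the following property. For every forest as in Assumption 2.3 whose split coordinates are independent fair coin tosses, with $B=\infty$ and $\hat\eta_F=\eta$,*

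$$\sqrt{n/s}\,[\hat\tau(0)-\tau(0)]\to\infty\quad\text{in probability.}$$

The cut points may be chosen by any criterion, including that of the LTCF. The example is constructed in Appendix D and plays no part in the proof of Theorem 3.3.

## 4 DISCUSSION

The hidden treatment enters the proof through a single identity, (7) below. The rest applies to any score with a bounded conditional $(2+\delta)$-th moment, a Lipschitz conditional mean and the two bounds (8).

Honesty restricts the scores that may guide the splits. They may use nuisance functions that are known or fitted on the tree's splitting half. They may also use fits from an independent pilot sample: our bounds depend on the splitting rule only through $\omega,\pi,k$, so one can condition on the pilot, on which $\kappa$ and $\sigma_n$ then depend. Splits guided by fits that were trained on the tree's own estimation responses are not honest, and neither the original proof nor ours covers them. The scores averaged in (2) may be cross-fitted on the whole sample.

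## A PROOF OF LEMMA 3.1

Put $\zeta_i=0$ for $i\notin F$, and let $D(i,T)=s\,w(X_i;O_T)-\kappa(X_i)$. By (3), the sum in the lemma is the average of $D(i,T)\zeta_i$ over all pairs with $i\notin T$ and $|T|=s-1$.

Let $J=\lfloor n/(2s)\rfloor\ge n/(4s)$. Partition the indices into blocks $T_1,\dots,T_J$ of size $s-1$ and a remainder $I$, so that $|I|\ge n/2$. By symmetry, the same sum is the average over all such partitions of

$$W=\frac1{|I|}\sum_{i\in I}\bar D_i\zeta_i,\qquad\bar D_i=\frac1J\sum_{j=1}^JD(i,T_j).$$

By Jensen's inequality it suffices to bound $\mathbb EW^2$ for each fixed partition.

For $i\in I$, the variables $D(i,T_j)$ are independent and centered given $X_i$. Also $\mathbb ED(i,T_j)^2\le s^2\mathbb Ew^2\le s^2\mathbb Ew=s$. Hence $\mathbb E\bar D_i^2\le s/J$.

Now condition on all covariates and on all observations outside $I\cap F$. This fixes every $\bar D_i$ and leaves the $\zeta_i$, $i\in I\cap F$, independent and centered. Therefore

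$$\mathbb EW^2\le\frac V{|I|^2}\sum_{i\in I}\mathbb E\bar D_i^2\le\frac{Vs}{|I|J}\le8V\Big(\frac sn\Big)^2.\qquad\blacksquare$$

## B PROOF OF LEMMA 3.2

Let $s_0\asymp s$ be the number of points counted in Assumption 2.3(ii), and let $N(R)$ be the number of them in a box $R$. There is an event $\mathcal E$ of probability at least $1-1/s$ on which

$$|N(R)-s_0\mu(R)|\le C\big(\sqrt{s_0\mu(R)\log s}+\log s\big)\quad\text{for all boxes }R.\tag{6}$$

For the at most $s^{2p}$ boxes with corners on the grid of mesh $1/s$, this is Bernstein's inequality and a union bound. Any other box lies between two grid boxes, the inner one possibly empty, whose values of $s_0\mu$ differ by $O(1)$. This extends the bound to all boxes.

On $\mathcal E$, (6) and Assumption 2.3(ii) give two facts:

- (E1) $\operatorname{vol}(L)\le\theta:=C(\log s)/s$.
- (E2) When a node with $N\ge\log^2s$ is split, each child receives at least a fraction $\omega-o(1)$ of its $\mu$-mass, with a deterministic $o(1)$.

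**Part (a).** The upper bound follows from $\kappa\le s$ and $\mathbb E\kappa(X)=1$. For the lower bound, (E1) shows that on $\mathcal E$ the leaf lies in the fixed set

$$Q=\Big\{u\in[0,1]^p:\prod_j|u_j-x_j|\le\theta\Big\}.$$

If $U_1,\dots,U_p$ are independent and uniform on $[0,1]$, then $-\log(U_1\cdots U_p)$ has a gamma distribution, and

$$\mu(Q)\le C\Pr(U_1\cdots U_p\le\theta)=C\theta\sum_{j=0}^{p-1}\frac{\log^j(1/\theta)}{j!}\le\frac{C\log^ps}s.$$

By (4) and the Cauchy–Schwarz inequality,

$$\tfrac14\le\Pr(X^\dagger\in Q)^2=\big(\mathbb E[\kappa(X)\mathbf 1_Q(X)]\big)^2\le\mu(Q)\,\mathbb E\kappa(X)^2.$$

**Part (b).** Let $d$ be the largest integer with $\omega^ds_0\ge\log^2s$. Nodes of depth at most $d$ have $N\ge\log^2s>k$. So the path to $x$ has at least $d$ splits, and (E2) applies to the first $d$. We consider only these splits.

Fix $0<\omega'<\omega_x$ and put $z=1-\omega'$. We claim that there is a constant integer $q$ such that, on $\mathcal E$ and for large $s$, once every coordinate has been split $q$ times, each further split multiplies the side that it cuts by at most $z$.

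By (E2), every split removes at least a fraction $\rho\omega-o(1)$ of the volume, and hence of that side. If $x$ is not regular, take $q=0$. If $x$ is regular, note that $q$ splits in every coordinate bring the diameter down to at most $\sqrt p\,(1-\rho\omega/2)^q$. For large $q$, the values of $\mu/\operatorname{vol}$ on all later nodes are then as close as we wish to a common positive limit. The mass ratio of at most $1-\omega+o(1)$ in (E2) thus gives a volume ratio of at most $z$, as claimed.

Let $S(j',t,j)$ be the number of splits on coordinate $j'$ among the first $t$, plus the number on coordinate $j$ among the other $d-t$. For fixed $(j',t,j)$, Assumption 2.3(iii) and successive conditioning give

$$\mathbb Ez^{S(j',t,j)}\le(1-\pi\omega')^d.$$

Take $t$ to be the first depth at which every coordinate has been split $q$ times, or $t=d$ if there is none. Some coordinate $j'$ has been split at most $q$ times by then. So on $\mathcal E$ the $j$-th side of $L$ is at most $z^{S(j',t,j)-q}$. Summing over all triples,

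$$\mathbb E\operatorname{diam}L\le z^{-q}p^2(d+1)\exp(-\pi\omega'd)+\sqrt p/s.$$

Since $d\sim\log s/\log(1/\omega)$ and $\lambda_x<1$, letting $\omega'\uparrow\omega_x$ proves (b). $\blacksquare$

## C PROOF OF THEOREM 3.3

Take $B=\infty$ until the last step.

**The scale.** The function $v$ is bounded above, and is bounded away from zero on a ball $U$ around $x$. By (4), Markov's inequality and Lemma 3.2,

$$\mathbb E[\kappa(X)^2\mathbf 1\{X\notin U\}]\le s\Pr(X^\dagger\notin U)\le Cs\,\mathbb E\operatorname{diam}L=o\big(\mathbb E\kappa(X)^2\big).$$

Thus $n\sigma_n^2\asymp\mathbb E\kappa(X)^2$. Since $\log s\asymp\log(n/s)$, Lemma 3.2(a) gives (5). It follows that $s/n=o(\sigma_n)$. The condition $\beta>\beta_x$ says that $\beta\lambda_x>(1-\beta)/2$, so also $\mathbb E\operatorname{diam}L=o(\sigma_n)$.

**The score.** Let $\Delta=\max(\Delta_e,\Delta_m,\Delta_g,\Delta_h)=o_p(1)$. In (2), replace $\hat\eta_F$ by $\eta$ whenever its uniform error exceeds a small constant. This changes $\hat\tau(x)$ with probability tending to zero, and the new fit still depends only on $O_{F^c}$. We may therefore assume that $\Delta$ is bounded and that all estimated denominators are bounded away from zero.

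Hold a fit $\hat\eta$ fixed, and let $O$ be independent of it. Fix $a$, put $a'=1-a$, and for $l\in\{0,1\}$ let

$$G_l=\frac{g_l-\hat g_{a'}}{\hat g_a-\hat g_{a'}},\qquad H_l=\frac{h_l-\hat h_{a'}}{\hat h_a-\hat h_{a'}}.$$

Conditioning on $A^*$ and using the conditional independence of $Y,A,Z$, we get

$$\mathbb E[\Gamma^{(a)}(O;\hat\eta)\mid X]-m_a=\Big(\frac{e_a}{\hat e_a}G_aH_a-1\Big)(m_a-\hat m_a)+\frac{e_{a'}}{\hat e_a}G_{a'}H_{a'}(m_{a'}-\hat m_a).\tag{7}$$

Here $G_a-1$ and $G_{a'}$ are $O(\Delta_g)$, while $H_a-1$ and $H_{a'}$ are $O(\Delta_h)$. Taking $\hat\eta=\eta$ shows that $\varepsilon_i=\Gamma(O_i;\eta)-\tau(X_i)$ is centered given $X_i$.

For $i\in F$, write $\hat\Gamma_i=\tau(X_i)+b_i+\zeta_i$, where $\tau(X_i)+b_i=\mathbb E[\hat\Gamma_i\mid X_i,O_{F^c}]$. Then

$$|b_i|\le C\{\Delta_m(\Delta_e+\Delta_g+\Delta_h)+\Delta_g\Delta_h\},\qquad|\hat\Gamma_i-\Gamma(O_i;\eta)|\le CM_i\|\hat\eta_F-\eta\|_\infty.\tag{8}$$

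The first bound follows from (7), and the second from the mean value theorem applied to (1). Also $|\hat\Gamma_i|\le CM_i$, so $\zeta_i$ has bounded conditional variance.

**Linearization.** Write $\kappa_i=\kappa(X_i)$. Since the weights sum to one,

$$\begin{aligned}\hat\tau(x)-\tau(x)-\frac1n\sum_i\kappa_i\varepsilon_i={}&\sum_i\alpha_i\{\tau(X_i)-\tau(x)\}+\sum_i\alpha_ib_i\\&+\sum_i\Big(\alpha_i-\frac{\kappa_i}n\Big)\zeta_i+\frac1n\sum_i\kappa_i(\zeta_i-\varepsilon_i).\end{aligned}$$

Each of the four terms on the right is $o_p(\sigma_n)$:

1. By (4), the first has expected absolute value at most $C\,\mathbb E\operatorname{diam}L$.
2. The second is at most $\max_i|b_i|=o_p(r_n)$ in absolute value, by (8).
3. The third is $O_p(s/n)$, by Lemma 3.1 applied to each fold.
4. In the fourth, the summands from a fold $F$ are independent and centered given $O_{F^c}$. By (8), their contribution has conditional variance at most $C\|\hat\eta_F-\eta\|_\infty^2\,\mathbb E\kappa(X)^2/n=o_p(\sigma_n^2)$.

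**Normality.** The variables $\kappa_i\varepsilon_i/n$ are independent and centered, and their variances sum to $\sigma_n^2$. Since $\kappa\le s$,

$$\frac1{\sigma_n^{2+\delta}}\sum_i\mathbb E\Big|\frac{\kappa_i\varepsilon_i}n\Big|^{2+\delta}\le C\Big(\frac s{n\sigma_n}\Big)^\delta\,\frac{\mathbb E\kappa(X)^2}{n\sigma_n^2}\to0.$$

Lyapunov's theorem proves the result for $B=\infty$.

**Finitely many trees.** Given the data, the average of $B$ trees has the infinite forest as its mean. Its conditional variance is at most $B^{-1}\sum_i\alpha_i\hat\Gamma_i^2\le CB^{-1}\sum_i\alpha_iM_i^2$, with $\alpha_i$ as in (3). This has expectation $O(1/B)$, because $\alpha_i$ does not depend on the responses of $i$. The additional error is $O_p(B^{-1/2})=o_p(\sigma_n)$. $\blacksquare$

## D PROOF OF PROPOSITION 3.4

**The law.** Let $A^*$ be a fair coin independent of $X$. Let $A$ and $Z$ be copies of $A^*$, flipped independently with probability $1/4$. Given $X=u$, let $Y(a)$ be $a(1+u_1)$ plus independent standard normal noise. Then $\tau(u)=1+u_1$.

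Choose an integer $K>4\beta/(1-\beta)$. Then choose an integer $r$ so large that $(1-2^{-r})^{\lceil\omega^{-1}\log s\rceil}\ge s^{-1/K}$ for large $s$, and put $\gamma=(\omega/2)^{2r}$. Give $X$ the density

$$f=\gamma+(1-\gamma)(K+1)\mathbf 1_{\mathcal D},\qquad\mathcal D=\{u\in[0,1]^2:u_2\le u_1^K\}.$$

All assumptions on the law hold. We show that the leaf often stays wide in the first coordinate.

**Nodes containing the origin.** Up to its boundary, such a node is a box $R=[0,a]\times[0,b]$. Let $\varphi(R)=\gamma ab/\mu(R)$ be the share of its mass that comes from the constant part of $f$. If $b\le a^K$, then $\mathcal D\cap R$ contains $\{u\in R:u_2\le b(u_1/a)^K\}$, which has area $ab/(K+1)$. In that case $\mu(R)\ge ab$ and $\varphi(R)\le\gamma$. This applies to the root.

Work on the event $\mathcal E$ of Appendix B, with $s$ large. Follow the path to $0$ until the first node $R_*$ with $N<\log^2s$. This takes at most $\omega^{-1}\log s$ splits. Since $N(R_*)\ge\omega\log^2s$, (6) gives $\mu(R_*)\asymp(\log^2s)/s$.

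By (E2), each of these splits leaves at least a fraction $\omega/2$ of the mass on each side. This has two consequences:

- Any split multiplies $\varphi$ by at most $2/\omega$.
- If $\varphi<\omega/2$, a split on the second coordinate must discard part of $\mathcal D$. The retained child then has $b\le a^K$, and so $\varphi\le\gamma$.

Let $\mathcal C$ be the event that each of the first $\lceil\omega^{-1}\log s\rceil$ disjoint blocks of $r$ coin tosses on this path selects the second coordinate at least once. It is independent of the data and has probability at least $s^{-1/K}$. On $\mathcal C$, runs of first-coordinate splits before $R_*$ have length at most $2r-2$. By induction, on $\mathcal C\cap\mathcal E$ we have $\varphi\le\gamma(2/\omega)^{2r-2}<\omega/2$ all the way down to $R_*$.

**The bias.** On $\mathcal C\cap\mathcal E$, the sides of $R_*$ satisfy

$$a^{K+1}\ge(1-\varphi(R_*))\,\mu(R_*)\ge1/s,\qquad b\le\frac{\mu(R_*)}{\gamma a}\le b_s:=Cs^{-1+1/(K+1)}\log^2s.$$

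The fixed box $[0,s^{-1/K}]\times[0,b_s]$ has mass $o(1/s)$, so with probability tending to one it contains no point of the subsample. When this event, $\mathcal E$ and $\mathcal C$ all occur, every subsample point in $L\subset R_*$ has first coordinate above $s^{-1/K}$. By honesty and (4),

$$\mathbb E\hat\tau(0)-\tau(0)=\mathbb E\,\tau(X^\dagger)-\tau(0)\ge\tfrac12s^{-2/K}$$

for large $s$. By the choice of $K$, this is of larger order than $\sqrt{s/n}$.

Finally, $\hat\tau(0)$ is the average, over all choices of $\lfloor n/s\rfloor$ disjoint subsamples, of a mean of $\lfloor n/s\rfloor$ independent tree predictions with bounded second moments. By Jensen's inequality its variance is $O(s/n)$. Chebyshev's inequality completes the proof. $\blacksquare$
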